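\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vd}{\bm{d}}
\newcommand{\vg}{\bm{g}}
\newcommand{\T}[1]{#1^{\intercal}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}

\title{A Short Proof of the $\bigO{1/\epsilon}$ Iteration Complexity of TRAFS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
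We give a short proof of the theorem of Jia and Rinard that their Trust Region
Adversarial Functional Subdifferential (TRAFS) algorithm minimizes a convex
Lipschitz function to accuracy $\epsilon$ in $\bigO{\epsilon^{-1}}$ iterations.
When the trust region radius is matched to the slack, every iteration satisfies
the Frank--Wolfe recursion, regardless of where the line search stops. The
theorem follows by telescoping. The proof uses no minimax theorem, no lower
bound on the backtracked step, and no restarts. It gives a smaller constant with
a schedule that depends on fewer parameters. For strongly convex functions, the
same recursion gives the $\bigO{\epsilon^{-0.5}}$ complexity and moves the
condition number into an additive logarithmic term.
\end{abstract}

\section{Introduction}
Let $f:\real^n\to\real$ be convex and possibly nondifferentiable, and let
$C\subset\real^n$ be a compact convex set of diameter $R$. The task is to find a
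point of $C$ whose objective value is within $\epsilon$ of
$\min_{\vx\in C}f(\vx)$.

Jia and Rinard \cite{jr} designed TRAFS for this task. Their method queries a
\emph{functional subdifferential}, a set of vectors whose support function
models $f$. The model bounds $f$ from below everywhere, up to a chosen slack. It
bounds $f$ from above on a small ball, up to a quadratic term. An iteration
minimizes the model over a trust region and then backtracks along the resulting
step. The main theorem of \cite{jr}, Theorem~5.5 there, states that suitable
sequences of radii and slacks reach accuracy $\epsilon$ in
$\bigO{\epsilon^{-1}}$ iterations, for all $\epsilon$ simultaneously.

The original proof, which is the only one we know of, has four parts. It shows
that the line search terminates. It bounds the model decrease through the
minimax theorem and derives a lower bound on the accepted step. It proves that a
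stage with fixed parameters halves an upper bound on the optimality gap.
Finally, it concatenates stages of doubling length and adds up their costs.

We replace these parts with one inequality (Lemma~\ref{lem:step}). Take the
trust region small enough for the upper model to hold on all of it. If the model
predicts a large decrease, the full step is accepted. If it predicts a small
one, the prediction is below the error term of the Frank--Wolfe recursion, and
the recursion holds merely because the objective does not increase. In neither
case do we need to know how far the line search backtracks. Summing the
inequality proves the main theorem, including its explicit iteration count
(Theorem~\ref{thm:rate}).

The same lemma improves the iteration count of \cite{jr} for strongly convex
functions (Theorem~\ref{thm:sc}). Since \cite[Theorem~5.8]{jr} concerns one
particular schedule, we also give a short proof for that schedule
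(Proposition~\ref{prop:orig}). We take only the definitions and the algorithm
from \cite{jr}, and we do not treat its results on quadratic or
almost-functional subdifferentials.

\section{Related work}
The recursion $\delta_{k+1}\le(1-\gamma_k)\delta_k+K\gamma_k^2$ and the choice
$\gamma_k=2/(k+2)$ are standard for the Frank--Wolfe method \cite{fw,dh,jaggi}.
Jaggi \cite{jaggi} allows an error proportional to $\gamma_k$ in the linear
subproblem, and the slack plays the same role below. Our contribution is the
reduction of TRAFS, with its line search unchanged, to this known recursion.

The closest nonsmooth analysis is that of Ravi, Collins, and Singh \cite{rcs},
who build on White \cite{white}. They minimize a worst-case linearization over
the whole feasible set and analyze it by a recursion of Frank--Wolfe type. With
subgradients drawn from a neighborhood of radius $\sqrt{\gamma_k}$, they obtain
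complexity $\bigO{\epsilon^{-2}}$. In our argument the neighborhood has the same
radius as the trust region, which is of order $\gamma_k$. The idea of matching
the step length to the neighborhood goes back to Goldstein \cite{goldstein}.
Dolgopolik \cite{dolgopolik} proves an $\bigO{\epsilon^{-1}}$ bound for an
Armijo method based on a different set-valued model, the hypodifferential.

For smooth objectives, the link between trust regions and conditional gradients
is known. Nesterov \cite{nesterov} uses a contraction of the feasible set as a
trust region and compares the step with a point on the segment to a minimizer,
as we do; see also \cite{rt}. Garber and Hazan \cite{gh} use strong convexity to
shrink a ball along with an upper bound on the gap, as do Richt\'arik,
Gruntkowska, and Li \cite[Theorem~3.3]{rgl}. Theorem~\ref{thm:sc} borrows this
device.

\section{Notation}
Vectors are bold, $\norm{\cdot}$ is the Euclidean norm, and $\equiv$ marks a
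definition. Throughout, $S$ is an open convex set containing $C$. We assume
$R>0$, since otherwise there is nothing to optimize.

\section{The functional subdifferential}
We recall the oracle. Only positive slacks will be needed.

\begin{definition}[{Functional subdifferential \cite[Definition~4.8]{jr}}]
\label{def:fs}
A \emph{functional subdifferential} of $f$ over $S$ with constants $L>0$ and
$\beta\ge0$ assigns to each $\vx\in S$ and each slack $\epsilon>0$ a nonempty
compact convex set $\partial_\epsilon f(\vx)\subset\real^n$ and a radius
$\mathring{D}_\epsilon f(\vx)\in[\frac{\epsilon}{2L},+\infty]$ such that, for
all $\vy\in S$,
\begin{align}
f(\vy)-f(\vx)&\ge\max_{\vg\in\partial_\epsilon f(\vx)}\T{\vg}(\vy-\vx)-\epsilon,
\label{eq:lb}\\
f(\vy)-f(\vx)&\le\max_{\vg\in\partial_\epsilon f(\vx)}\T{\vg}(\vy-\vx)
 +\frac{\beta}{2}\norm{\vy-\vx}^2
 \quad\text{if }\norm{\vy-\vx}\le\mathring{D}_\epsilon f(\vx).
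\label{eq:ub}
\end{align}
\end{definition}

\begin{remark}
The value $L=0^+$ allowed in \cite{jr} means that every positive $L$ works. The
main theorem of \cite{jr} also requires $f$ to be $L$-Lipschitz over $S$. We
need that assumption only in Section~\ref{sec:sc}.
\end{remark}

\section{The TRAFS algorithm}
\subsection{The algorithm and its convergence}

Algorithm~\ref{alg} is \cite[Algorithm~5.1]{jr}. We write $m_k$ for the minimax
value denoted there by $\T{\vg_k}\vd_k$. All iterates and trial points lie in
$C$ by convexity.

\begin{algorithm}[ht]
\caption{TRAFS (Jia and Rinard)}
\label{alg}
\begin{algorithmic}[1]
\Require $\vx_0\in C$; radii $\eta_k>0$; slacks $\epsilon_k>0$;
 parameters $\rho,\tau\in(0,1)$
\For{$k=0,1,\ldots$}
 \State $C_k\equiv\{\vd\mid\vx_k+\vd\in C,\ \norm{\vd}\le\eta_k\}$,\quad
  $h_k(\vd)\equiv\max\{\T{\vg}\vd\mid\vg\in\partial_{\epsilon_k}f(\vx_k)\}$
 \State Choose a minimizer $\vd_k$ of $h_k$ over $C_k$ and set
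  $m_k\gets h_k(\vd_k)$
 \If{$m_k\ge0$}
  \State $\vx_{k+1}\gets\vx_k$
 \Else
  \State $\lambda_k\gets$ the first $\lambda$ among $1,\tau,\tau^2,\ldots$ with
   $f(\vx_k+\lambda\vd_k)-f(\vx_k)\le\rho\lambda m_k$
  \State $\vx_{k+1}\gets\vx_k+\lambda_k\vd_k$
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{definition}
Fix a minimizer $\vx^*$ of $f$ over $C$, and set
\[
\vz_k\equiv\vx^*-\vx_k,\qquad
\delta_k\equiv f(\vx_k)-f(\vx^*),\qquad
B\equiv\frac{\beta}{2(1-\rho)}.
\]
\end{definition}

We begin with a single iteration.

\begin{lemma}
\label{lem:step}
Suppose that $\eta_k=\gamma r$ and $\epsilon_k=2L\eta_k$, where
$\gamma\in(0,1]$ and $r\ge\norm{\vz_k}$. Then iteration $k$ terminates,
$\delta_{k+1}\le\delta_k$, and
\begin{equation}
\delta_{k+1}\le(1-\gamma)\delta_k+\gamma^2\,(2Lr+Br^2).
\label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
The vector $\gamma\vz_k$ lies in $C_k$, and $h_k$ is positively homogeneous.
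Hence \eqref{eq:lb} gives
\begin{equation}
m_k\le\gamma h_k(\vz_k)\le\gamma(\epsilon_k-\delta_k).
\label{eq:model}
\end{equation}
For $\lambda\in(0,1]$ we have
$\norm{\lambda\vd_k}\le\lambda\eta_k\le\frac{\epsilon_k}{2L}$, so \eqref{eq:ub}
gives
\begin{equation}
f(\vx_k+\lambda\vd_k)-f(\vx_k)
\le\lambda m_k+\frac{\beta}{2}\lambda^2\eta_k^2
=\rho\lambda m_k+(1-\rho)\lambda\,(m_k+\lambda B\eta_k^2).
\label{eq:trial}
\end{equation}
Thus $\lambda$ passes the line search test whenever
$m_k+\lambda B\eta_k^2\le0$. The search runs only when $m_k<0$, so it
terminates, and $\delta_{k+1}\le\delta_k$ in both branches. Moreover,
\begin{equation}
\delta_{k+1}-\delta_k\le m_k+B\eta_k^2.
\label{eq:key}
\end{equation}
Indeed, if the right side is nonnegative, this follows from
$\delta_{k+1}\le\delta_k$. If it is negative, then $\lambda=1$ is accepted, and
\eqref{eq:key} follows from \eqref{eq:trial} and $\beta/2\le B$. Substituting
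\eqref{eq:model} into \eqref{eq:key} yields \eqref{eq:step}.
\end{proof}

The main theorem follows by summation. Its last assertion is the conclusion of
\cite[Theorem~5.5]{jr}.

\begin{theorem}
\label{thm:rate}
Run Algorithm~\ref{alg} with $\eta_k=\frac{2R}{k+2}$ and $\epsilon_k=2L\eta_k$.
Then
\begin{equation}
\delta_k\le\frac{4K}{k+1}\quad\text{for all }k\ge1,
\qquad\text{where }K\equiv2LR+\frac{\beta R^2}{2(1-\rho)}.
\label{eq:rate}
\end{equation}
In particular, let $D>0$ satisfy $D\ge\delta_0$, and let
$c\equiv\max\{4L,\frac{\beta R}{1-\rho}\}\frac{R}{\rho\tau}$. For every
$\epsilon>0$,
\begin{equation}
\delta_k\le\epsilon\quad\text{whenever}\quad
k\ge\frac{2ce}{(e-2)\epsilon}+\Bigl\lceil\log_2\frac{D}{\epsilon}\Bigr\rceil.
\label{eq:jr}
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:step} with $r=R$ and $\gamma=\frac{2}{k+2}$, and multiply
by $(k+1)(k+2)$:
\[
(k+1)(k+2)\,\delta_{k+1}\le k(k+1)\,\delta_k+4K.
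\]
Telescoping gives $k(k+1)\delta_k\le4Kk$, which is \eqref{eq:rate}.

If $\epsilon\ge D$, then \eqref{eq:jr} holds because $\delta_k\le\delta_0\le D$.
If $\epsilon<D$, the threshold in \eqref{eq:jr} exceeds $4c/\epsilon$. This
suffices by \eqref{eq:rate}, since $K\le\max\{4LR,\,2BR^2\}=\rho\tau c\le c$.
\end{proof}

\begin{remark}
The theorem in \cite{jr} asserts that some schedule, fixed in advance and
independent of $\epsilon$, satisfies \eqref{eq:jr}. The staged schedule built
there depends on $L$, $R$, $\beta$, $\rho$, $\tau$, and $D$, whereas ours
depends only on $L$ and $R$. The leading constant $\frac{2e}{e-2}c\approx7.57c$
becomes at most $4\rho\tau c$. This equals $1.6c$ at the default values
$\rho=0.5$ and $\tau=0.8$ of \cite{jr}. The bound \eqref{eq:rate} itself does
not involve $\tau$.
\end{remark}

\subsection{Convergence for strongly convex functions}
\label{sec:sc}
In this subsection $f$ is $L$-Lipschitz and $\alpha$-strongly convex over $S$,
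where $\alpha>0$. Put
$\kappa\equiv\frac{2B}{\alpha}=\frac{\beta}{\alpha(1-\rho)}$. We use the
standard bounds
\begin{equation}
\frac{\alpha}{2}\norm{\vz_k}^2\le\delta_k\le\frac{L^2}{2\alpha}.
\label{eq:growth}
\end{equation}
For the first, divide
$0\le f(\vx^*-t\vz_k)-f(\vx^*)\le t\delta_k-\frac{\alpha}{2}t(1-t)\norm{\vz_k}^2$
by $t$ and let $t\downarrow0$. For the second, a subgradient at $\vx_k$ has norm
at most $L$, so
$\delta_k\le L\norm{\vz_k}-\frac{\alpha}{2}\norm{\vz_k}^2\le\frac{L^2}{2\alpha}$.

The first bound lets the radius $r$ in Lemma~\ref{lem:step} shrink with the gap.

\begin{theorem}
\label{thm:sc}
Starting from $u_0\equiv1$, define
\[
\gamma_k\equiv\frac{1}{8u_k+2\kappa},\qquad
u_{k+1}\equiv u_ke^{\gamma_k/4},\qquad
r_k\equiv\frac{L}{\alpha u_k}.
\]
Run Algorithm~\ref{alg} with $\eta_k=\gamma_kr_k$ and $\epsilon_k=2L\eta_k$. For
every $\epsilon>0$,
\[
\delta_k\le\epsilon\quad\text{whenever}\quad k\ge32U+8\kappa\ln U,
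\qquad\text{where }U\equiv\frac{L}{\sqrt{2\alpha\epsilon}}.
\]
\end{theorem}

\begin{proof}
We show by induction that $\delta_k\le D_k\equiv\frac{\alpha}{2}r_k^2$. The case
$k=0$ is in \eqref{eq:growth}. If $\delta_k\le D_k$, then $\norm{\vz_k}\le r_k$
by \eqref{eq:growth}. Since
$2Lr_k+Br_k^2=(4u_k+\kappa)D_k=D_k/(2\gamma_k)$, Lemma~\ref{lem:step} gives
\[
\delta_{k+1}\le(1-\gamma_k/2)D_k\le e^{-\gamma_k/2}D_k=D_{k+1}.
\]
The strictly increasing function $\Phi(u)\equiv32u+8\kappa\ln u$ satisfies
$\Phi(u_{k+1})-\Phi(u_k)\ge(8u_k+2\kappa)\gamma_k=1$, so $\Phi(u_k)\ge k$.
Therefore $k\ge\Phi(U)$ implies $u_k\ge U$, that is, $D_k\le\epsilon$.
\end{proof}

For completeness, we also prove the strongly convex theorem of \cite{jr} with
its own schedule. Its radii exceed $\frac{\epsilon_k}{2L}$, so here we do bound
the backtracked step, following the strategy of \cite{jr}. Nothing above depends
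on this result.

\begin{proposition}[{\cite[Theorem~5.8]{jr}}]
\label{prop:orig}
Let $D\ge\delta_0$, and define
\[
q\equiv\frac{1}{\max\{8,\,16\kappa/5\}},\qquad
a\equiv\max\Bigl\{\Bigl(\frac{5.4}{\rho\tau q}\Bigr)^2\frac{L}{2\alpha},\,
\frac{9D}{L}\Bigr\}.
\]
Run Algorithm~\ref{alg} with $\eta_k=\frac{a}{(k+1)^2}$ and
$\epsilon_k=\frac{aL}{4\max\{k^2,1\}}$. Then
$\delta_k\le E_k\equiv\frac{aL}{k^2}$ for all $k\ge1$.
\end{proposition}

\begin{proof}
Inequality \eqref{eq:trial} still holds for those $\lambda\in(0,1]$ with
$\lambda\eta_k\le\frac{\epsilon_k}{2L}$. Hence every iteration terminates and
$\delta_k$ is nonincreasing, which settles $k\le3$. For the induction step, let
$k\ge3$. We may assume $E_{k+1}<\delta_k\le E_k$, so that
$\frac{9}{16}E_k<\delta_k\le\frac{L^2}{2\alpha}$. Put
$r\equiv\sqrt{2E_k/\alpha}$ and $s\equiv qE_k/L$. Then
$\norm{\vz_k}\le r\le2L/\alpha$ and
\[
s\le\frac{E_k}{8L}=\frac{\epsilon_k}{2L}\le\eta_k\le\frac{E_k}{L}
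=\frac{\alpha r^2}{2L}\le r.
\]
Thus \eqref{eq:model} holds with $\gamma=\eta_k/r$. As
$\kappa q\le\frac{5}{16}$, it gives
\[
m_k\le-\frac{\eta_k}{r}\Bigl(\delta_k-\frac{E_k}{4}\Bigr)
\le-\frac{\alpha\eta_k}{2L}\cdot\frac{5E_k}{16}\le-Bs\eta_k.
\]
By \eqref{eq:trial}, every $\lambda\le s/\eta_k$ passes the test, so
$\lambda_k\ge\tau s/\eta_k$. Let $t\equiv\rho\tau s/r\le1$. The choice of $a$
gives $t=\frac{\rho\tau q}{k}\sqrt{\frac{\alpha a}{2L}}\ge\frac{2.7}{k}$.
Therefore
\[
\delta_{k+1}\le\delta_k+\rho\lambda_km_k
\le(1-t)\delta_k+\frac{t}{4}E_k
\le\Bigl(1-\frac{3t}{4}\Bigr)E_k
\le\Bigl(1-\frac{2}{k}\Bigr)E_k\le E_{k+1}.\qedhere
\]
\end{proof}

\begin{remark}
The iteration count from Proposition~\ref{prop:orig} is
$\sqrt{aL/\epsilon}\ge5.4\,U/q$. Since $\ln U\le U/e$, the count in
Theorem~\ref{thm:sc} is at most $(32+3\kappa)U\le5U/q$. It is therefore smaller
for all values of the parameters.
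\end{remark}

\section{Conclusion}
With $\epsilon_k=2L\eta_k$, an iteration of TRAFS achieves the decrease
predicted by its model up to the additive error $B\eta_k^2$. Comparing the model
step with a step toward a minimizer turns this fact into the Frank--Wolfe
recursion. The $\bigO{\epsilon^{-1}}$ and $\bigO{\epsilon^{-0.5}}$ complexities
of Jia and Rinard both follow from that recursion, with smaller constants.

\end{document}
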